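# The Error Exponent of Lossy Source Coding with Causal Decoder Side Information Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exponent of the excess-distortion probability in lossy source coding when the decoder receives its side information causally. The rate-distortion function of this problem is single-letter, and an exponential strong converse holds below it. We prove that the exponent above it is uncomputable. There is a very small absolute constant $\kappa>0$ such that no algorithm approximates the exponent within a factor $1+\kappa$. The input consists of finite alphabets of unrestricted size, a strictly positive rational source distribution, and a rational distortion measure, rate and distortion level. One user suffices, so the result also holds for $k$-user causal successive refinement for every $k$. The proof starts from the undecidability theorem of Bowen, Chapman and Vidick for tailored games. Its new ingredients are a rigidity lemma for random tournaments and a source whose exponent depends on one binary decision that the decoder bases on past side information.

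## I. Introduction

An encoder describes a memoryless source sequence $X^n$ by a message of rate $R$. At time $i$ the decoder must reproduce $X_i$ from the message and the side information $Y_1,\ldots,Y_i$. Weissman and El Gamal [1] found the rate-distortion function of this system, and Maor and Merhav [2] found the region of its two-stage version. Zhou and Hero [3] treated $k$ stages and proved that the probability of meeting all distortion constraints vanishes exponentially outside the region.

Inside the region, the quantity of interest is the exponent of the probability of excess distortion. It is noted in [3] that a change of measure bounds this exponent from above. An exact formula looks plausible, because the codes of [1] need no binning and their decoders ignore the past. We show that no computable formula exists, even for one user and even if a small fixed relative error is allowed.

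### A. Related Works

Without side information, the exponent was determined by Marton [4] and, for successive refinement, by Kanlis and Narayan [5]. If a causal decoder uses only the message and the current $Y_i$, the problem becomes one of noisy source coding, whose exponents were studied by Weissman and Merhav [6]. Kelly and Wagner [7] gave upper and lower bounds for non-causal side information. Other refinements of the non-causal problem have exact answers: Watanabe [8] found its strong converse exponent and Zhou [9] its second-order asymptotics.

Boche and Deppe [10] proved a non-computability result for the channel reliability function, with the channel presented by programs that approximate its real entries. Our inputs are given exactly. With exact inputs, undecidability is known for finite-state channels [11], network coding [12] and limits of entropy functions [13]. Wydaeghe [14] deduced from $\mathrm{MIP}^*=\mathrm{RE}$ [15] that Gaussian network capacity is uncomputable, and reviews similar recent results for relay and interference channels. The system considered here is memoryless and point-to-point, and its first-order limit is computable.

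### B. Main Contribution and Challenges

We reduce the halting problem to the approximation of the exponent (Theorem 4). There are two obstacles.

The first is to make a structured code useful to a causal decoder, which cannot revise earlier outputs. In our source the decoder chooses at mid-block between a cautious and a risky reproduction rule. The right choice depends on the sign of an additive function of the past source and side information. A good code must therefore let the decoder evaluate that function. The switch resembles timid/bold coding with feedback [16].

The second is that one additive function imposes only one constraint on pairs of words, whereas undecidable problems involve many. We prove that a single constraint built from a random tournament forces the coordinates of a large subcode to coincide in pairs (Lemma 9). These pairings supply the permutations of a strategy for a game.

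Several techniques are borrowed. Turning tailored games into tests on permutations is the idea of [17], and the Fourier step in Lemma 8 is standard in quantum linearity testing [20]. Lemma 9 uses the passage to a dense subset from [21] and the entropy accounting of correlation rounding [22]. The induction in Lemma 7 follows Talagrand's method [23].

## II. Problem Formulation and Existing Results

### Notation

We write $[n]=\{1,\ldots,n\}$ and take $\log$ to base two. For matrices, $\mathrm{tr}$ is the trace divided by the dimension, $\|A\|_2^2=\mathrm{tr}(A^*A)$, and $\mathbf e_i$ is the $i$-th basis vector. Turing machines run on empty input. The threshold in "for all large $n$" may depend on the machine. Throughout,
$$\kappa=2^{-100},\qquad \delta=2^{-54}.$$

### A. Problem Formulation

Let $(X_i,Y_i)$ be i.i.d. with law $P_{XY}$ on a finite set $\mathcal X\times\mathcal Y$. Let $\hat{\mathcal X}$ be finite and $d:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$.

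**Definition 1.** A causal $(n,M)$-code consists of an encoder $f:\mathcal X^n\to[M]$ and decoders $\phi_i:[M]\times\mathcal Y^i\to\hat{\mathcal X}$, with $\hat X_i=\phi_i(f(X^n),Y^i)$. In a non-causal code, each $\phi_i$ may depend on all of $Y^n$.

**Definition 2.** Let $\mathrm P_{\rm e}^*(n,R,D)$ be the minimum of $\Pr\{\sum_i d(X_i,\hat X_i)>nD\}$ over causal codes with $M\le 2^{nR}$. The error exponent is
$$E(R,D)=\liminf_{n\to\infty}-\tfrac1n\log \mathrm P_{\rm e}^*(n,R,D).$$
Define $\overline E(R,D)$ in the same way, with non-causal codes and $\limsup$.

Both functions are nondecreasing in $R$ and $D$, and $E\le\overline E$.

### B. Existing Results

The causal rate-distortion function is the minimum of $I(X;U)$ over $U-X-Y$ and maps $\phi$ with $\mathbb E\,d(X,\phi(U,Y))\le D$ [1]. Our proofs rely on two results from outside source coding.

A *tailored game* has a finite set of questions and answers in $\mathbb F_2^r$. For each question, some answer positions are declared *readable*. The game has a finite list $\mathcal E$ of equally likely entries. Entry $e$ specifies two questions $\mathsf q_{e,1},\mathsf q_{e,2}$ and an accepted set $\mathrm{Acc}_e\subseteq\mathbb F_2^r\times\mathbb F_2^r$. Fixing the readable bits of both answers must cut $\mathrm{Acc}_e$ in an affine subspace or in the empty set. We call these affine subspaces the *slices* of $e$.

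A *strategy* assigns to each question $\mathsf q$ orthogonal projections $(\Pi_{\mathsf q,a})_{a\in\mathbb F_2^r}$ that sum to the identity, all on one finite-dimensional space. Its observables are $O_{\mathsf q,j}=\sum_a(-1)^{a_j}\Pi_{\mathsf q,a}$, and its value is
$$\mathbb E_e\sum_{(a,b)\in \mathrm{Acc}_e}\mathrm{tr}\big(\Pi_{\mathsf q_{e,1},a}\Pi_{\mathsf q_{e,2},b}\big).$$

**Theorem 1** (Bowen, Chapman and Vidick [18, Theorem 1.1]). *From a Turing machine one can compute a tailored game with the following properties.*

1. *If the machine halts, there is a strategy of value $1$ whose observables are signed permutation matrices. They are diagonal at readable positions, and the observables of the two questions of any entry commute.*
2. *If the machine does not halt, every strategy has value at most $1/2$.*

The form above is obtained from that of [18] by repeating entries and padding answers with ignored unreadable bits.

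**Theorem 2** (de la Salle [19]). *If positive semidefinite matrices $N_a$ sum to the identity and $\sum_a\mathrm{tr}(N_a^2)\ge1-\eta$, then there are orthogonal projections $\Pi_a$ summing to the identity with $\sum_a\|N_a-\Pi_a\|_2^2\le9\eta$.*

Expanding the squares gives $\sum_a\mathrm{tr}(N_a\Pi_a)\ge1-5\eta$.

## III. Main Results

### A. Preliminaries

Let $W:\mathcal V^2\to[-1,1]$. Call $\mathcal C\subseteq\mathcal V^m$ *neutral* if all $v,v'\in\mathcal C$ satisfy
$$W(v_i,v_i')=-W(v_i',v_i)\ \text{ for every } i,\qquad \sum_iW(v_i,v_i')=0.$$

**Lemma 3.** *From a Turing machine one can compute a finite set $\mathcal V$, a rational-valued $W:\mathcal V^2\to[-1,1]$ with zero diagonal and maximum $1$, and integers $\rho\ge1$ and $B\ge8$ with $\rho\le\log|\mathcal V|\le2^{20}B$, such that for all large $m$:*

*(i) If the machine halts, $\mathcal V^m$ is covered by $2^{\rho m}$ neutral sets.*

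*(ii) If it does not halt, every $\mathcal C\subseteq\mathcal V^m$ with $|\mathcal C|\ge|\mathcal V|^m2^{-(\rho+B)m}$ contains $v,v'$ with $\sum_iW(v_i,v_i')>\delta m$.*

Section V proves this lemma. The rate gap $B$ is a fixed fraction of $\log|\mathcal V|$, which is what will give a constant factor.

### B. Main Result

**Theorem 4.** *From a Turing machine one can compute finite alphabets, a rational $P_{XY}$ without zero entries, a rational $d$ with values in $[0,27]$, and positive rationals $R,D,E_0$, such that $E_0/2\le E(R,D)<\infty$ and:*

*(i) If the machine halts, $E(R,D)\ge(1+\kappa)E_0$.*

*(ii) If it does not halt, $\overline E\big((1+\kappa)R,(1+\kappa)D\big)\le E_0$.*

The proof is in Section IV.

**Corollary 5.** *Consider rational instances $(P_{XY},d,R,D)$ on arbitrary finite alphabets, with $P_{XY}>0$ and $0<E(R,D)<\infty$.*

*(i) No algorithm returns, for every instance, a rational $\hat E$ with $\hat E\le E(R,D)<(1+\kappa)\hat E$.*

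*(ii) For every algorithm that enumerates valid rational upper bounds on $E(R,D)$, there is an instance on which all its bounds are at least $(1+\kappa)E(R,D)$.*

*Proof.* Use the instances of Theorem 4. In (i), the machine would halt exactly when $\hat E>E_0$. If (ii) failed, a bound below $(1+\kappa)E_0$ would appear exactly when the machine does not halt. The non-halting machines would then be recursively enumerable. ∎

We add three remarks.

First, the corollary excludes every formula that can be evaluated to arbitrary accuracy. It also excludes every computable hierarchy of multi-letter converse bounds converging to the exponent.

Second, it applies to the joint excess-distortion exponent of the $k$-user problem in [3], for each $k$. Give users $2,\ldots,k$ the zero distortion measure.

Third, the gap persists on the whole rectangle $[R,(1+\kappa)R]\times[D,(1+\kappa)D]$, so it does not come from a discontinuity at one point. Since the converse permits non-causal decoding, the gap also persists under any amount of look-ahead.

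## IV. Proof of the Main Result (Theorem 4)

### A. Preliminaries

Take $\mathcal V,W,\rho,B$ from Lemma 3 and set
$$\log K=2^{84}B,\qquad R=\tfrac12(\log K+\rho+1),\qquad D=9+35\kappa .$$

*An auxiliary problem.* The encoder sees $v\in\mathcal V$ and a key $a\in[K]$. The decoder sees $u=(u',u'')\in\mathcal U:=\mathcal V^2$. A bit $z$ is hidden from both. Write $v\in u$ if $v\in\{u',u''\}$, and let
$$g(v,u)=\begin{cases}W(u',u''),&v=u',\\-W(u',u''),&v=u'',\\0,&v\notin u.\end{cases}$$
The decoder takes a decision $b\in\mathcal D:=[K]\cup\{\mathrm{bet}\}$. Define a cost and a loss by
$$c_0=g(v,u)+8z,\qquad d_0=\begin{cases}g(v,u),&b=a\quad\text{(a hit)},\\16,&b\in[K]\setminus\{a\}\quad\text{(a miss)},\\8+2c_0,&b=\mathrm{bet}.\end{cases}$$
Thus $-1\le d_0\le26$. The cost will become a negative log-probability. Betting is wise when much cost has already been incurred, since further cost then makes the sequence too improbable to matter.

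*The source.* Choose integers $H,L,Q$ with
$$H^\kappa>6\cdot2^{2R}|\mathcal U||\mathcal D|,\qquad L=2H^2,\qquad Q^\kappa>2\cdot2^{2R}|\mathcal U|L. \tag{1}$$
The alphabets are as follows.

- A source letter is $x=(v,a,T,\pi)$, with tables $T:[L]\to\{0,1\}$ and $\pi:\mathcal U\times[L]\to[Q]$.
- A side-information letter is $y=(u,j,\omega)\in\mathcal U\times[L]\times[Q]$.
- A reproduction letter is $(\hat y,b)\in\mathcal Y\times\mathcal D$.

Call $(x,y)$ *legal* if $v\in u$ and $\omega=\pi(u,j)$. Define $c_0(x,y)$ and $d_0(x,y,b)$ by taking $z=T(j)$, and put
$$c(x,y)=\begin{cases}1+c_0(x,y),&(x,y)\text{ legal},\\3/\kappa,&\text{otherwise},\end{cases}\qquad 
d(x,(\hat y,b))=\begin{cases}1+d_0(x,\hat y,b),&(x,\hat y)\text{ legal},\\27,&\text{otherwise}.\end{cases}$$
The table $T$ will hide $z$, and $\pi$ will force the decoder to report $y$ truthfully.

Let $\Lambda$ be a positive integer such that $\Lambda c$ is integer-valued and $\log(|\mathcal X||\mathcal Y|)\le\kappa\Lambda$. Set
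$$P_{XY}(x,y)=2^{-\Lambda c(x,y)}/Z,\qquad E_0=(3-2^{-88})\Lambda ,$$
where $Z$ normalizes. Since $\min c=0$, we have $1\le Z\le2^{\kappa\Lambda}$. Hence, for every $t$,
$$\Pr\Big\{\sum_ic(X_i,Y_i)>tn\Big\}\le2^{-(t-\kappa)\Lambda n}, \tag{2}$$
$$\sum_ic(x_i,y_i)\le tn\ \Longrightarrow\ P^n_{XY}(x^n,y^n)\ge2^{-(t+\kappa)\Lambda n}. \tag{3}$$

### B. Proof of Claim (i)

Let $m=\lceil n/2\rceil$. The encoder sends the keys $a^m$ and the index of a neutral set $\mathcal C$ containing $v^m$. For large $n$ this takes at most $nR$ bits.

The decoder always reports $\hat y_i=y_i$. For $i\le m$ it takes $b_i=a_i$. It then chooses $\tilde v\in\mathcal C$ with the fewest positions at which $\tilde v_i\notin u_i$, and computes $\tilde\Gamma=\sum_{i\le m}g(\tilde v_i,u_i)$. For all $i>m$ it takes $b_i=1$ if $\tilde\Gamma\le0$, and bets otherwise. This decoder is causal.

Suppose that $\sum_ic\le3n$. Then at most $\kappa n$ positions are illegal, and $\sum_ic_0\le2n$. Put $\Gamma=\sum_{i\le m}g(v_i,u_i)$. Whenever $v_i,\tilde v_i\in u_i$, neutrality gives
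$$g(v_i,u_i)-g(\tilde v_i,u_i)=2W(v_i,\tilde v_i).$$
There are at most $2\kappa n$ other positions, and at each the two sides differ by at most $4$. The right sides sum to zero, so $|\Gamma-\tilde\Gamma|\le8\kappa n$.

If $\tilde\Gamma\le0$, then $\sum d_0\le\Gamma+16(n-m)\le8n+8\kappa n$. Otherwise, since $c_0\ge g$,
$$\sum d_0\le\Gamma+8(n-m)+2\Big(\sum_{i\le n}c_0-\Gamma\Big)\le8n-\Gamma\le8n+8\kappa n. \tag{4}$$
Allowing for the illegal positions, $\sum d\le(9+35\kappa)n=nD$. By (2),
$$E(R,D)\ge(3-\kappa)\Lambda\ge(1+\kappa)E_0 .$$

### C. Proof of Claim (ii)

We use two lemmas, proved in Appendices A and B.

**Lemma 6.** *Suppose the machine does not halt, $n$ is large and $M\le2^{(1+\kappa)nR}$. For all maps $f_0:(\mathcal V\times[K])^n\to[M]$ and $\phi_0:[M]\times\mathcal U^n\to\mathcal D^n$, there are $v^n,a^n,u^n,z^n$ with $v_i\in u_i$ for all $i$ such that, under the decisions $\phi_0(f_0(v^n,a^n),u^n)$,*
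$$\sum c_0\le(2-2^{-87})n,\qquad\sum d_0>(8+2^{-87})n .$$

**Lemma 7.** *Let $\mathcal J\subseteq[L]^n$ be nonempty, let $z^n\in\{0,1\}^n$, and let $T_1,\ldots,T_n$ be independent uniform tables. Put $\mathsf m=\min_{j^n\in\mathcal J}|\{i:T_i(j_i)\ne z_i\}|$. Then $\mathbb E\,H^{\mathsf m}\le(3L)^n/|\mathcal J|$.*

Fix a non-causal code with encoder $f$ and $M\le2^{(1+\kappa)nR}\le2^{2nR}$. We choose the tables so that it behaves like a code for the auxiliary problem.

*Choice of $\pi^n$.* Given a message $s$ and $(u^n,j^n)$, feed the decoder $y_i=(u_i,j_i,\pi_i(u_i,j_i))$. Call $i$ a *forgery* if its output $\hat y_i=(\hat u_i,\hat j_i,\hat\omega_i)$ differs from $y_i$ and $\hat\omega_i=\pi_i(\hat u_i,\hat j_i)$.

Draw $\pi^n$ uniformly. Given the $n$ revealed entries, the forgeries are independent events of probability at most $1/Q$. More than $\kappa n$ of them occur with probability at most $2^nQ^{-\kappa n}$. By (1) and a union bound, we can fix $\pi^n$ so that every $(s,u^n,j^n)$ yields at most $\kappa n$ forgeries.

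*Choice of $T^n$.* For each $(s,u^n)$, let $\phi_0(s,u^n)$ be the decision sequence that occurs most often as $j^n$ varies. Let $\mathcal J(s,u^n)$ be the set of $j^n$ producing it. This set has at least $(L/|\mathcal D|)^n$ elements and does not depend on $T^n$.

For fixed $(s,u^n,z^n)$, Lemma 7 gives $\Pr\{\mathsf m>\kappa n\}\le(3|\mathcal D|H^{-\kappa})^n$. By (1), we can fix $T^n$ so that $\mathsf m\le\kappa n$ for all $(s,u^n,z^n)$.

*A bad pair.* Apply Lemma 6 to $\phi_0$ and $f_0(v^n,a^n)=f(v^n,a^n,T^n,\pi^n)$, and let $s$ be the message of the resulting word. Choose $j^n\in\mathcal J(s,u^n)$ with $T_i(j_i)=z_i$ outside at most $\kappa n$ positions. This defines a pair $(x^n,y^n)$ that is legal everywhere.

At a position that is not a forgery, either $\hat y_i=y_i$ or the distortion is $27$. Therefore
$$\sum d>(9+2^{-87}-54\kappa)n\ge(1+\kappa)nD,\qquad \sum c\le(3-2^{-87}+8\kappa)n .$$
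By (3), this pair alone has probability at least $2^{-nE_0}$. Claim (ii) follows.

### D. Positivity and Finiteness

For any machine, consider the code that sends only $a^m$ and always bets after time $m$. If $\sum c\le2n$, the first inequality in (4) gives $\sum d_0\le7n$, and so $\sum d\le nD$. By (2), $E(R,D)\ge(2-\kappa)\Lambda\ge E_0/2$.

Now fix any code of rate $R$ and any $y^n$. For uniform $\pi^n$, each of the $M$ possible outputs has $\hat\omega_i=\pi_i(\hat u_i,\hat j_i)$ at $n/2$ or more positions with probability at most $2^nQ^{-n/2}$. By (1), some $x^n$ has total distortion at least $27n/2>nD$. Since $P_{XY}>0$, the exponent is finite. ∎

## V. Proof of Lemma 3

### A. Tests on Signed Permutations

Take the game of Theorem 1. We may assume that every $\mathrm{Acc}_e$ is nonempty. Otherwise the machine does not halt, and we substitute the game with one question, one readable bit, and two entries that accept only $00$ and only $11$, respectively.

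Let $\mathcal S=\mathcal E\times\mathbb F_2^{2r}$. A *label* $\lambda$ selects a slice $\lambda_e$ for every $e$. For each slice, fix a linear projection of $\mathbb F_2^{2r}$ onto the space of those $\xi$ for which $c\mapsto\xi\cdot c$ is constant on the slice.

A *side* is a pair $h=(e,i)$ with $i\in\{1,2\}$, and its question is $\mathsf q_h=\mathsf q_{e,i}$. For $\alpha\in\mathbb F_2^r$, put $\alpha_h=(\alpha,0)$ if $i=1$ and $\alpha_h=(0,\alpha)$ if $i=2$.

A random *test* consists of:

- a uniform side $h$, and a side $h'$ uniform among those with the same question, belonging to entries $e$ and $e'$;
- independent uniform $\beta,\beta'\in\mathbb F_2^{2r}$;
- a fair choice between a *consistency test*, with $\alpha$ uniform and $\xi_0=0$, and a *slice test*, with $\alpha=0$ and $\xi_0\in\mathbb F_2^{2r}$ uniform.

By repeating outcomes, we regard the test as uniform on a finite set $\mathcal T$. Given a label $\lambda$, let $\xi$ be the projection of $\xi_0$ for $\lambda_e$. The test then prescribes
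$$s_1=(e,\beta+\alpha_h+\xi),\quad s_2=(e,\beta),\quad s_3=(e',\beta'+\alpha_{h'}),\quad s_4=(e',\beta'),$$
and the sign $\chi=(-1)^{\xi\cdot c}$, where $c\in\lambda_e$. For a fixed label, each $s_l$ is uniform on $\mathcal S$. Only $s_1$ and $\chi$ depend on the label.

An *assignment* of size $m$ consists of $m\times m$ signed permutation matrices $U_s$, $s\in\mathcal S$, and a label for each $i\in[m]$. It *passes* $(i,t)$ if the data prescribed by test $t$ and the label of $i$ satisfy
$$U_{s_4}^{\top}U_{s_3}U_{s_2}^{\top}U_{s_1}\mathbf e_i=\chi\,\mathbf e_i. \tag{5}$$

**Lemma 8.** *If the machine halts, some assignment passes every $(i,t)$, and the permutation underlying each $U_{(e,\beta)}$ preserves the slice selected for $e$. If it does not halt, every assignment passes at most a fraction $1-2^{-10}$ of the pairs $(i,t)$.*

The next lemma recovers permutations from a single inequality.

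**Lemma 9** (Rigidity). *Let $\gamma=2^{-19}$. There is $p_0$ such that, for every $p\ge p_0$, one can compute an antisymmetric $w:[p]^2\to\{0,\pm1\}$ with the following property for all large $N$. Let $\sigma\in\{\pm1\}^N$, and let a nonempty $\mathcal C\subseteq[p]^N$ satisfy*
$$\sum_{e\in[N]}\sigma_ew(x_e,x_e')\le\delta N\quad\text{for all }x,x'\in\mathcal C.$$
*Then there are $\mathcal C'\subseteq\mathcal C$ with $|\mathcal C'|\ge p^{-9\gamma N}|\mathcal C|$ and a partial matching between the positive and negative positions such that, on $\mathcal C'$, matched coordinates are equal and unmatched coordinates are constant.*

The proofs are in Appendices C and D.

### B. Construction of $\mathcal V$ and $W$

*Letters.* A *route* is a list $\theta=(s_l,\epsilon_l)_{l=1}^4$ of elements of $\mathcal S\times\{\pm1\}$. A *letter* contains a label and a sign $\epsilon(s)$ for each $s\in\mathcal S$. It also contains a route and a colour in $[q]$ in each *slot* $(t,j)\in\mathcal T\times\{0,1,2,3\}$.

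Leg $l\in[4]$ joins the slot numbers $l-1$ and $l\bmod4$. So each slot has two legs, and each leg has one even and one odd end.

A letter has *ports* $(s,+)$ and $(s,-)$ for $s\in\mathcal S$. A slot $(t,j)$ with route $\theta$ and colour $z$ contributes an item $(t,l,\theta,z)$ for each of its two legs $l$. The item goes to port $(s_l,+)$ if $j$ is even, and to $(s_l,-)$ if $j$ is odd. The value of a port is its set of items. We require:

1. The route in slot $(t,0)$ has the $s_1,\ldots,s_4$ prescribed by $t$ and the label, and $\epsilon_1\epsilon_2\epsilon_3\epsilon_4=\chi$.
2. In an even slot, $\epsilon_l=\epsilon(s_l)$ for both its legs.
3. Every port has exactly $4|\mathcal T|/|\mathcal S|$ items.

Let $\mathcal A$ be the set of letters. A letter without its colours is a *frame*. Frames exist: use the prescribed $s_l$ in all four slots, and make every sign positive except for $\epsilon_2=\chi$ in slot $0$.

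There are $C_0q^{4|\mathcal T|}$ letters. The port values lie in a set of size $p=C_1q^{4|\mathcal T|/|\mathcal S|}$, which we identify with $[p]$. The integers $C_0,C_1\ge1$ do not depend on $q$.

Put $\Theta=|\mathcal T|\log q$. Choose $q\ge p_0$, with $\log q$ a positive multiple of $2^{17}$, so large that
$$\log C_0\le2^{-14}\Theta,\qquad 2|\mathcal S|\log p\le9\Theta. \tag{6}$$
With $w$ from Lemma 9 and $a_{s,\pm}$ denoting the port values of a letter $a$, define
$$W_0(a,a')=\frac1{2|\mathcal S|}\sum_{s}\big[w(a_{s,+},a'_{s,+})-w(a_{s,-},a'_{s,-})\big].$$

*Symmetrization.* Identify $\mathcal A$ with $\mathbb Z_A$, where $A=|\mathcal A|$. Choose vectors $\zeta_{c,j}\in\mathbb F_2^b$, for $(c,j)\in\mathbb Z_A^2$, any six of which are linearly independent. Greedy selection works once $2^b>(A^2+1)^5$, so we may take $2^b\le A^{11}$.

Let $\mathcal V=\mathbb Z_A\times\mathbb F_2^b$. For $(c,y)\in\mathcal V$, define the *chart*
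$$\iota_{c,y}(a)=(a+c,\ y+\zeta_{c,a+c}),\qquad a\in\mathcal A,$$
and call its image a *line*. The lines have three properties.

- Two distinct collinear points determine their chart, because their second components sum to $\zeta_{c,j}+\zeta_{c,j'}$ with $j\ne j'$.
- Three pairwise collinear points lie on one line, because the six vectors $\zeta$ around the triangle must cancel in pairs.
- A uniformly random chart sends each fixed letter to a uniform point.

Put $W(\iota(a),\iota(a'))=W_0(a,a')$ for every chart $\iota$. Put $W=1$ on non-collinear pairs, such as distinct points with the same first component. Finally, let
$$B=2^{-14}\Theta,\qquad \rho=\lfloor\log|\mathcal V|\rfloor-\Theta+1 .$$
Since $4\Theta\le\log|\mathcal V|\le12\log A\le60\Theta$, the numerical conditions of Lemma 3 hold.

### C. Proof of Claim (i)

Take the assignment of Lemma 8, of size $m_0$. For each $(i,t)$, the product in (5) traces a closed walk $i=i_0,i_1,i_2,i_3$ and determines a route.

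For fixed $t$, each map $i\mapsto i_j$ is a bijection. Indeed, $s_2,s_3,s_4$ do not depend on $i$. On the set of indices with a given slice $\lambda_e$, the element $s_1$ is constant and its permutation preserves that set.

Build a word in $\mathcal A^{m_0}$ as follows. Letter $i$ receives the label of $i$, and $\epsilon(s)$ is the sign in column $i$ of $U_s$. For each $(i,t)$ choose a colour, and put that colour and the route of the walk into slot $(t,j)$ of letter $i_j$, for $j=0,\ldots,3$.

If $U_s\mathbf e_i=\pm\mathbf e_{i'}$, then port $(s,+)$ of letter $i$ equals port $(s,-)$ of letter $i'$. Requirements 1 and 2 hold by construction. Requirement 3 holds because each $s_l$ is uniform.

We obtain $2^{\Theta m_0}$ words, and for any two of them the terms of $\sum_iW_0$ cancel in pairs. Concatenating, and padding with a fixed letter, gives at least $2^{\Theta(m-m_0)}$ such words of any length $m$.

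Apply an independent uniform chart in each position. The image is neutral. It contains any given point of $\mathcal V^m$ with probability at least $2^{\Theta(m-m_0)}/|\mathcal V|^m$. Since $\rho>\log|\mathcal V|-\Theta$, a union bound shows that $2^{\rho m}$ independent images cover $\mathcal V^m$ with positive probability for large $m$.

### D. Proof of Claim (ii)

*Words over $\mathcal A$.* Suppose $\mathcal C\subseteq\mathcal A^m$ is nonempty and $\sum_iW_0\le\delta m$ for all its pairs. We show that
$$\log|\mathcal C|\le(1-2^{-12})\Theta m. \tag{7}$$
Restrict to the most frequent sequence of frames. The ports determine the colours, so we can apply Lemma 9 to the $N=2|\mathcal S|m$ ports. By (6), the resulting subset $\mathcal C'$ satisfies
$$\log(|\mathcal C|/|\mathcal C'|)\le(2^{-14}+81\gamma)\Theta m\le2^{-12}\Theta m .$$

A port value determines $s$. The matching therefore gives a partial injection of $[m]$ for each $s$. Extend it to a permutation, and attach the signs $\epsilon(s)$ of the letters to obtain $U_s$. Together with the labels, this is an assignment.

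Link two slots when they contribute items with the same $(t,l)$ to matched ports. Linked slots have the same route, and the same colour in every word of $\mathcal C'$. Each slot has at most one link per leg, and a slot with a missing link has constant colour.

The $4|\mathcal T|m$ slots thus form paths, whose colours are constant, and cycles, whose lengths are multiples of four. By requirements 1 and 2, a four-cycle through slot $(t,0)$ of letter $i$ means that $(i,t)$ is passed. By Lemma 8, the number $n_4$ of four-cycles is at most $(1-2^{-10})|\mathcal T|m$. The total number of cycles is then at most
$$n_4+\frac{4|\mathcal T|m-4n_4}{8}\le(1-2^{-11})|\mathcal T|m .$$
A word of $\mathcal C'$ is determined by one colour per cycle. This proves (7).

*Words over $\mathcal V$.* Now let $\mathcal C\subseteq\mathcal V^m$ be nonempty, with $\sum_iW\le\delta m$ for all its pairs. Let $V,V'$ be independent and uniform on $\mathcal C$, and let $\eta_i$ be the probability that $V_i,V_i'$ are not collinear. Collinear pairs contribute mean zero by antisymmetry, so $\sum_i\eta_i\le\delta m$.

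We claim that some line contains $V_i$ with probability at least $1-2\sqrt{\eta_i}$. Call a point *good* if it is non-collinear with $V_i$ with probability at most $\sqrt{\eta_i}$. The good points have mass at least $1-\sqrt{\eta_i}$. If two distinct good points are collinear, every point collinear with both lies on their line, and that line works. Otherwise a single good point has mass at least $1-2\sqrt{\eta_i}$.

By Cauchy–Schwarz and Markov's inequality, at least half the words leave these lines in at most $4\sqrt\delta\,m$ positions. Fix those positions and the values there. This retains at least a fraction $2^{-m-1}|\mathcal V|^{-4\sqrt\delta m}$ of $\mathcal C$. Each coordinate now stays on one line, so (7) applies through the charts. Hence
$$\frac1m\log|\mathcal C|\le(1-2^{-12})\Theta+2+2^{-19}\Theta\le\Theta-2B<\log|\mathcal V|-\rho-B .$$
This proves Claim (ii). ∎

## VI. Conclusion

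With causal decoder side information, the rate-distortion function is single-letter, yet no algorithm approximates the error exponent within the factor $1+\kappa$ over all finite alphabets. The code that separates the two cases uses the past side information for only one binary decision.

We have not optimized $\kappa$, and our alphabets grow with the Turing machine. We do not know whether a single fixed source has a non-computable exponent. The result also leaves room for exact formulas for special sources, or at rates close to the rate-distortion function.

## Appendix

### A. Proof of Lemma 6

Put $m=n/2$, which need not be an integer, and let $\varepsilon=2^{-86}$ and $\vartheta=2^{-60}$. The rate assumption gives $\log M\le m(\log K+\rho+B/4)$. Suppose that the conclusion fails.

Fix $v^n,a^n,u^n$ with $v_i\in u_i$ for all $i$. Let $n_{\rm b}$ and $n_{\rm m}$ count the bets and misses, and put
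$$\Gamma=\sum_ig(v_i,u_i),\qquad G=\sum_{\rm hits}g+2\sum_{\rm bets}g .$$
Assume $\Gamma\le2m$. Set $z_i=1$ at $\min\{n_{\rm b},\lfloor((4-\varepsilon)m-\Gamma)/8\rfloor\}$ bets, and $z_i=0$ elsewhere. The cost is at most $(4-\varepsilon)m$, so the loss is at most $(16+\varepsilon)m$. For large $n$ this gives
$$G+16n_{\rm m}+8n_{\rm b}+\min\{16n_{\rm b},\,8m-2\Gamma\}\le(16+4\varepsilon)m. \tag{8}$$

*Many keys must be hit.* Take $u_i=(v_i,v_i)$, so that $G=\Gamma=0$. Then (8) gives $n_{\rm m}+n_{\rm b}\le(1+\varepsilon)m$. The resulting set of hits $\mathcal H(v^n,a^n)$ has size at least $(1-\varepsilon)m$.

*Few more can be hit.* Call $a^n$ *exceptional* if, for some message $s$ and some $u^n,\tilde u^n$, at least $(1+\vartheta)m$ of its positions are hit by $\phi_0(s,u^n)$ or by $\phi_0(s,\tilde u^n)$. Since $\vartheta\log K=2^{24}B$, the fraction of exceptional sequences is at most
$$M\,|\mathcal V|^{4n}\,3^nK^{-(1+\vartheta)m}\le\tfrac12 .$$

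*Two confusable words.* Among the words with non-exceptional keys, fix the most frequent pair of a message and a set $\mathcal H$. Then fix the most frequent letters outside $\mathcal H$. At least $(|\mathcal V|K)^{|\mathcal H|}/(2^{n+1}M)$ words remain.

In these words $v^n$ determines $a^n$, since the decoder hits every key in $\mathcal H$. Their projections to $\mathcal V^{\mathcal H}$ are therefore distinct, and form a set of density at least
$$2^{-(\rho+B/2+3)m}\ge2^{-(\rho+B)|\mathcal H|}.$$
Lemma 3(ii) gives two of these words, $(v,a)$ and $(v',a')$, for which $\Delta=\sum_iW(v_i,v_i')$ satisfies
$$\delta m/2\le\Delta\le|\mathcal H|\le(1+\vartheta)m .$$

Present $u_i=(v_i,v_i')$. Both words lead to the same decisions. They have $\Gamma=\Delta$ and $\Gamma=-\Delta$, respectively, and $g=0$ outside $\mathcal H$. For either word, let $j$ count the positions of $\mathcal H$ that are no longer hits. Since $|g|\le1$ and the keys are non-exceptional,
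$$G\ge\Gamma-j,\qquad n_{\rm m}+n_{\rm b}\ge(1-\vartheta)m+j .$$
The left side of (8) is thus at least
$$16(1-\vartheta)m+\min\{\Gamma+8n_{\rm b},\ -\Gamma+8n_{\rm m}\}. \tag{9}$$

If $n_{\rm b}\le m/2$, use the first word, for which $8n_{\rm m}\ge(4-8\vartheta)m\ge2\Delta$. Otherwise use the second, for which $8n_{\rm b}\ge2\Delta$. In both cases the minimum in (9) is at least $\Delta$. So (9) is at least $(16+\delta/4)m$, which contradicts (8). ∎

### B. Proof of Lemma 7

We use induction on $n$, the case $n=0$ being trivial. Let $\mu=|\mathcal J|/L^n$. Split $\mathcal J$ into $L$ sections according to $j_1$. Their densities in $[L]^{n-1}$ average to $\mu$.

If some section has density at least $H\mu$, use it and allow a mismatch in the first position. This gives the bound $3^{n-1}/\mu$.

Otherwise at least $L/(2H)=H$ sections have density at least $\mu/2$. With probability at least $1-2^{-H}$, one of them has $T_1(j_1)=z_1$, and we use it. If none does, use a section of density at least $\mu$ and allow a mismatch. The choice depends only on $T_1$, so
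$$\mathbb E\,H^{\mathsf m}\le3^{n-1}(2+H2^{-H})/\mu\le3^n/\mu .\qquad∎$$

### C. Proof of Lemma 8

*The machine halts.* Take the strategy of Theorem 1. For $c=(a,b)$, put
$$\Pi_{e,c}=\Pi_{\mathsf q_{e,1},a}\Pi_{\mathsf q_{e,2},b},\qquad U_{(e,\beta)}=\sum_c(-1)^{\beta\cdot c}\,\Pi_{e,c}.$$
Each $U_{(e,\beta)}$ is a product of commuting observables, hence a symmetric signed permutation matrix. The projection $\Pi_{e,c}$ vanishes for $c\notin\mathrm{Acc}_e$.

The vector $\mathbf e_i$ is a joint eigenvector of the readable observables. Hence all $c$ with $\Pi_{e,c}\mathbf e_i\ne0$ lie in one slice, which we select for $i$. The matrix $U_{(e,\beta)}$ commutes with the readable observables of $e$, so it preserves this selection.

Finally, $U_{(e,\alpha_h)}=U_{(e',\alpha_{h'})}$, because $h$ and $h'$ have the same question. The product in (5) therefore equals $U_{(e,\xi)}$, which sends $\mathbf e_i$ to $\chi\mathbf e_i$.

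*The machine does not halt.* Let $\eta=2^{-10}$, and suppose an assignment passes at least a fraction $1-\eta$ of the pairs. Within each type of test, the mean of $\chi\,\mathbf e_i^\top U_{s_4}^\top U_{s_3}U_{s_2}^\top U_{s_1}\mathbf e_i$ is at least $1-4\eta$.

Put $A_{e,c}=\mathbb E_\beta(-1)^{\beta\cdot c}U_{(e,\beta)}$ and $G_{e,c}=A_{e,c}^\top A_{e,c}$. Orthogonality of characters gives
$$\mathbb E_\beta\,U_{(e,\beta)}^\top U_{(e,\beta+\zeta)}=\sum_c(-1)^{\zeta\cdot c}G_{e,c}. \tag{10}$$
In particular, $\sum_cG_{e,c}=I$.

By (10), the mean for the slice tests is the average over $i,e$ of $\sum_{c\in\lambda_e}\mathbf e_i^\top G_{e,c}\mathbf e_i$, where $\lambda$ is the label of $i$. Hence
$$\mathbb E_e\sum_{c\in\mathrm{Acc}_e}\|A_{e,c}\|_2^2\ge1-4\eta. \tag{11}$$

Let $G_{h,a}$ be the sum of $G_{e,c}$ over those $c$ whose answer on side $h$ is $a$. Let $N_{\mathsf q,a}$ be the average of $G_{h,a}$ over the sides with question $\mathsf q$. By (10), the consistency tests give
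$$\mathbb E_h\sum_a\mathrm{tr}(N_{\mathsf q_h,a}^2)\ge1-4\eta .$$
Theorem 2, applied to each question, yields a strategy with $\mathbb E_h\sum_a\mathrm{tr}(G_{h,a}\Pi_{\mathsf q_h,a})\ge1-20\eta$.

For $c=(a,b)$, abbreviate $A=A_{e,c}$, $\Pi=\Pi_{\mathsf q_{e,1},a}$ and $\Pi'=\Pi_{\mathsf q_{e,2},b}$. The last inequality reads
$$\mathbb E_e\sum_c\big(\|A(I-\Pi)\|_2^2+\|A(I-\Pi')\|_2^2\big)\le40\eta .$$
We have $A-A\Pi\Pi'=A(I-\Pi')+A(I-\Pi)\Pi'$ and $\|A\Pi\Pi'\|_2^2\le\mathrm{tr}(\Pi\Pi')$. By (11) and the triangle inequality, the square root of the value is at least
$$\sqrt{1-4\eta}-\sqrt{80\eta}>1/\sqrt2 .$$
This contradicts Theorem 1. ∎

### D. Proof of Lemma 9

Let $\ell=\lceil p^\gamma\rceil$. Take $p_0$ so large that, for all $p\ge p_0$,
$$256\le\ell\le p^{2\gamma},\qquad26\sqrt{\ln p}\le\ell^{1/4},\qquad2\ell^{-1/16}\ln p\le\delta .$$

**Step 1: The tournament.** For maps $b,b':[p]\to[p]$, define
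$$\Xi(a,a')=w(a,a')\,w(b(a),b'(a'))-1\{b(a)=a,\ b'(a')=a'\}.$$
Note that $|\Xi|\le1$. We claim that some antisymmetric $w$ satisfies
$$\Big|\sum_{a\in A,\,a'\in A'}\Xi(a,a')\Big|\le\ell^{7/4}\quad\text{for all }b,b'\text{ and all }|A|,|A'|\le\ell. \tag{12}$$

Choose $w$ by an independent fair sign for each unordered pair. Discard the at most $2\ell$ terms with $a'\in\{a,b(a)\}$. Every other nonzero term is, up to sign, the product of the signs of two different pairs, $\{a,a'\}$ and $\{b(a),b'(a')\}$.

Treat $a<a'$ and $a>a'$ separately. In each case, draw an arc from the first pair of each term to the second. The out-degrees are at most one, so this graph is 3-colourable. Grouping the terms by the colour of the first pair gives six sums in all. Given the signs of the other colours, each is a sum of at most $\ell^2$ independent fair signs.

By Hoeffding's inequality, each sum exceeds $4\ell^{3/2}\sqrt{\ln p}$ in absolute value with probability at most $2p^{-8\ell}$. There are at most $p^{6\ell}$ choices of $A,A'$ and the restrictions of $b,b'$ to them. So (12) holds for some $w$, which exhaustive search finds.

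We need a weighted form of (12). Let $P,P'\in[0,1/\ell]^p$ have sums at most one. Such vectors are convex combinations of the vectors $1_A/\ell$ with $|A|\le\ell$. Splitting into positive and negative parts gives
$$\Big|\sum_{a,a'}P_aP'_{a'}\varphi_a\varphi'_{a'}\Xi(a,a')\Big|\le4\ell^{-1/4}\qquad\text{whenever }|\varphi_a|,|\varphi'_{a'}|\le1 .$$
Let $S_{aa'}=\sqrt{P_aP'_{a'}}\,\Xi(a,a')$. Expand the unnormalized trace of $(SS^\top)^2$, fix one row index and one column index, and apply the last bound. The trace is at most $4\ell^{-1/4}$, so the operator norm of $S$ is at most $2\ell^{-1/16}$.

Consequently, for arbitrary vectors $k_a,k'_{a'}\in\mathbb R^p$,
$$\Big|\sum_{a,a'}P_aP'_{a'}w(a,a')\,k_a^\top wk'_{a'}-\sum_aP_ak_a(a)\sum_{a'}P'_{a'}k'_{a'}(a')\Big|\le2\ell^{-1/16}\Big(\sum_aP_a\|k_a\|_1^2\sum_{a'}P'_{a'}\|k'_{a'}\|_1^2\Big)^{1/2}. \tag{13}$$
To see this, draw $b(a)$ with probabilities proportional to $|k_a(\cdot)|$, and independently $b'(a')$ from $|k'_{a'}(\cdot)|$. Apply the norm bound to the vector with entries $\sqrt{P_a}\,\|k_a\|_1\,\mathrm{sgn}\,k_a(b(a))$ and to its primed analogue. Then take expectations.

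**Step 2: A subset in which equations are unlikely.** Let $\dim\mathcal F$ be the number of distinct nonconstant coordinate functions on $\mathcal F$. Choose a nonempty $\mathcal C^*\subseteq\mathcal C$ that maximizes $|\mathcal F|\,\ell^{-4\dim\mathcal F}$. Then $|\mathcal C^*|\ge p^{-8\gamma N}|\mathcal C|$.

Group together the nonconstant coordinates that coincide on $\mathcal C^*$. Let $\mathcal I$ contain one representative of each class, and let $\nu_e$ be the sum of $\sigma$ over the class of $e$. Thus $\sum_e|\nu_e|\le N$.

If at most $\gamma N$ of the $\nu_e$ are nonzero, fix the most frequent values on those classes, and match the positions within each remaining class. This gives the conclusion. We assume from now on that more than $\gamma N$ are nonzero, and derive a contradiction.

An *equation for* $e\in\mathcal I$ has the form $x_e=a$ with $a\in[p]$, or $x_e=x_f$ with $f\in\mathcal I\setminus\{e\}$. Equations for $j$ distinct indices lower the dimension by at least $j/2$. By maximality, they hold together on at most $\ell^{-2j}|\mathcal C^*|$ words.

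For a nonempty $\mathcal F\subseteq\mathcal C^*$ and $e\in\mathcal I$, form $\mathcal F^e$ as follows. While some equation for $e$ holds on more than $|\mathcal F|/\ell$ of the remaining words, delete those words. At most $\ell$ equations are used. Call $e$ *fresh* for $\mathcal F$ if $|\mathcal F^e|\ge|\mathcal F|/2$.

Suppose $k$ indices are not fresh. On average, a word of $\mathcal F$ is deleted for at least $k/2$ of them. So at least a third of the words are deleted for $j=\lceil k/4\rceil$ or more. Counting the possible systems of equations gives
$$|\mathcal F|\le3\cdot2^k\ell^{j}\ell^{-2j}|\mathcal C^*|\le3\,\ell^{-k/8}|\mathcal C^*|. \tag{14}$$

**Step 3: A coupled process.** Start from $\mathcal F=\mathcal F'=\mathcal C^*$ and run $n_0=\lfloor\gamma^2N/64\rfloor$ rounds. A round is *active* if some $e$ with $\nu_e\ne0$ is fresh for both sets. Otherwise nothing changes.

In an active round, take the first such $e$. Let $X$ be uniform on $\mathcal F$. Put $V=X_e$ if $X\in\mathcal F^e$, and $V=*$ otherwise. The law $P$ of $V$ has $P_a\le1/\ell$ for $a\in[p]$, and $P_*\le1/2$. Define $V'$ and $P'$ from $\mathcal F'$ in the same way.

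Let $\omega(a,a')=\mathrm{sgn}(\nu_e)\,w(a,a')$, extended by zero at $*$. Obtain $\tilde\omega$ from $\omega$ by subtracting its row and column means under $P\times P'$ and adding its overall mean. Then $|\tilde\omega|\le4$, and
$$P_aP'_{a'}\big(1+\tfrac14\tilde\omega(a,a')\big)$$
is a coupling of $P$ and $P'$. Draw $(a,a')$ from it. Replace $\mathcal F$ by $\{V=a\}$ and $\mathcal F'$ by $\{V'=a'\}$.

Each round multiplies $|\mathcal C^*|/|\mathcal F|$ by at most $p+1$ in conditional expectation. Its final mean is thus at most $(p+1)^{n_0}\le\ell^{\gamma N/32}$, and likewise for $\mathcal F'$.

If some round is inactive, one of the final sets has more than $\gamma N/2$ indices that are not fresh. By (14) and Markov's inequality, this has probability at most $6\ell^{-\gamma N/32}$. For large $N$, the expected number of active rounds is therefore at least $n_0/2$.

**Step 4: The drift.** Let $\mu_f,\mu_f'$ be the laws of coordinate $f$ on $\mathcal F,\mathcal F'$, and put
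$$\Phi=\sum_{f\in\mathcal I}\nu_f\,\mu_f^\top w\mu_f' .$$
Initially $\Phi=0$, by antisymmetry. At all times $\Phi\le\delta N$, because $\Phi$ is the average of $\sum_e\sigma_ew(x_e,x'_e)$ over $\mathcal F\times\mathcal F'$.

In an active round, let $k_{f,a}=\mathrm{Law}(X_f\mid V=a)-\mu_f$, taken to be zero if $P_a=0$. Let $I_f=I(V;X_f)$ in nats, and define $k'_{f,a'}$ and $I_f'$ likewise. The vectors $k$ and $k'$ have mean zero, so the expected increase of $\Phi$ is
$$\frac{\mathrm{sgn}(\nu_e)}4\sum_f\nu_f\sum_{a,a'\in[p]}P_aP'_{a'}\,w(a,a')\,k_{f,a}^\top wk'_{f,a'}. \tag{15}$$
Pinsker's inequality gives $\sum_aP_a\|k_{f,a}\|_1^2\le2I_f$. By (13), the inner sum in (15) is within $4\ell^{-1/16}\sqrt{I_fI_f'}$ of $G_fG_f'$, where
$$G_f=\Pr\{V=X_f\}-\sum_{a\in[p]}P_a\mu_f(a)$$
and $G_f'$ is the primed analogue.

For $f=e$, we have $G_e,G_e'\ge\frac12-\frac1\ell\ge\frac14$.

For $f\ne e$, write $G_f=\alpha-\beta$ for the two terms above. Both are at most $1/\ell$, by the definition of $\mathcal F^e$. They are the probabilities of one event under the joint law of $(V,X_f)$ and under the product of its marginals. Relative entropy dominates squared Hellinger distance, so $(\sqrt\alpha-\sqrt\beta)^2\le I_f$. Hence $G_f^2\le4I_f/\ell$, and similarly for $G'_f$.

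It follows that (15) is at least
$$\frac1{64}-\ell^{-1/16}\sum_f|\nu_f|\,(I_f+I_f').$$
In each active round, the entropy of $\mu_f$ falls by $I_f$ in expectation. The expected total of $I_f$ over all rounds is therefore at most $\ln p$, and the same holds for $I_f'$. Summing over the rounds gives
$$\delta N\ \ge\ \frac{n_0}{128}-2\ell^{-1/16}N\ln p\ \ge\ 7\delta N-1,$$
which is false for large $N$. ∎

## References

[1] T. Weissman and A. El Gamal, "Source coding with limited-look-ahead side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[2] A. Maor and N. Merhav, "On successive refinement with causal side information at the decoders," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[3] L. Zhou and A. Hero, "Exponential strong converse for successive refinement with causal decoder side information," arXiv:1901.01356.

[4] K. Marton, "Error exponent for source coding with a fidelity criterion," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

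[5] A. Kanlis and P. Narayan, "Error exponents for successive refinement by partitioning," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[6] T. Weissman and N. Merhav, "Tradeoffs between the excess-code-length exponent and the excess-distortion exponent in lossy source coding," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[7] B. G. Kelly and A. B. Wagner, "Reliability in source coding with side information," arXiv:1109.0923.

[8] S. Watanabe, "Tight exponential strong converses for lossy source coding with side-information and distributed function computation," arXiv:2504.16380.

[9] L. Zhou, "Exact second-order asymptotics for the discrete Wyner–Ziv problem," arXiv:2610.11998.

[10] H. Boche and C. Deppe, "Computability of the channel reliability function and related bounds," arXiv:2101.09754.

[11] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," *Nature Commun.*, vol. 9, 2018.

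[12] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[13] G. Yashfe, "On the recognition problem for limits of entropy functions," arXiv:2509.06302.

[14] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[15] Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen, "MIP*=RE," arXiv:2001.04383.

[16] A. B. Wagner, N. V. Shende and Y. Altuğ, "A new method for employing feedback to improve coding performance," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[17] L. Bowen, M. Chapman, A. Lubotzky and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110.

[18] L. Bowen, M. Chapman and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

[19] M. de la Salle, "Orthogonalization of positive operator valued measures," *C. R. Math.*, vol. 360, 2022.

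[20] A. Natarajan and T. Vidick, "A quantum linearity test for robustly verifying entanglement," *Proc. STOC*, 2017.

[21] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman, "Rectangles are nonnegative juntas," *SIAM J. Comput.*, vol. 45, 2016.

[22] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *Proc. SODA*, 2012.

[23] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995.
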